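# Adaptive Directional False Discovery Rate Control under Heavy Tails and Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Tran showed that two adaptive procedures control the directional false discovery rate ($\mathrm{FDR}_{\rm dir}$) for independent statistics with monotone likelihood ratios. We show that adaptive control is possible with neither property. Our model contains all symmetric location families with positive densities, noncentral $t$ statistics, and estimates for which only a tail bound is known. In this model, the number of sign errors can be estimated by a sum of truncated $p$-values. Under independence, we give a procedure with finite-sample strong control and prove that its limiting proportion of discoveries is optimal. Under arbitrary dependence, we prove that the usual error estimate $mt$ can be replaced by $2\sum_i (p_i\wedge t)$, that the constant 2 is sharp, and that the directional Benjamini–Yekutieli procedure can be uniformly improved. Monotone likelihood ratios alone do not permit these gains under dependence.

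## 1 Introduction

Let $z_1,\dots,z_m$ be estimates of real parameters $\theta_1,\dots,\theta_m$, with two-sided $p$-values $p_1,\dots,p_m$. Following Tukey (1991), we want to learn the signs of the parameters. A procedure selects a set $\mathcal R\subseteq[m]\equiv\{1,\dots,m\}$ and declares a sign $\hat s_i\in\{-1,1\}$ for each $i\in\mathcal R$. Its directional false discovery rate is

$$\mathrm{FDR}_{\rm dir}\equiv\mathbb E\left[\frac{|\{i\in\mathcal R:\hat s_i\ne\operatorname{sgn}(\theta_i)\}|}{1\vee|\mathcal R|}\right].$$

Any declaration about a zero parameter is an error. Control at level $q\in(0,1)$ is *strong* if it holds for every parameter vector.

Benjamini and Yekutieli (2005) proved strong control under independence for $\mathrm{BH}_{\rm dir}$, the procedure of Benjamini and Hochberg (1995) with the signs of the $z_i$ attached. Its level can be doubled if no parameter is zero (Guo and Romano, 2015; Yu and Hoff, 2018). Dividing the level by $H_m\equiv\sum_{j\le m}1/j$ gives $\mathrm{BY}_{\rm dir}$, which is valid under arbitrary dependence (Benjamini and Yekutieli, 2001, 2005). Xu, Wang and Ramdas (2024) give an e-value analogue. These methods assume little, but they treat every parameter as if it were nearly zero. This is most wasteful when there are many real effects, which is when signs matter most.

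Leung and Tran (2024) obtained adaptive procedures with strong control. One is $\mathrm{STS}_{\rm dir}$, based on Storey, Taylor and Siegmund (2004), and the other is a data-masking method called ZDIRECT. Both theorems require independence and the monotone likelihood ratio (MLR) property. The bounds of Heller and Solari (2024) similarly use independence and a conditional validity condition implied by MLR. Barber and Candès (2019) and Fithian and Lei (2022) allow dependence of a known form. Such assumptions have a long history in directional inference: Shaffer (1980) showed that Holm's procedure can lose directional control under Cauchy noise; see also Finner (1999).

For point nulls, adaptivity needs no assumption on the alternatives, and it survives arbitrary dependence (Blanchard and Roquain, 2009; Xu et al., 2025). Those arguments exploit a small number of true nulls. For signs, at least $m$ of the $2m$ one-sided null hypotheses are always true, so counting them saves at most a factor of two (compare Bauer et al., 1986). To our knowledge, it has remained open whether more can be gained for $\mathrm{FDR}_{\rm dir}$ under general noise or unknown dependence.

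Our answer starts from a property of symmetric location families: *the curve giving the probability of a wrong sign is the inverse function of the power curve*. The size of a $p$-value therefore carries information about its own chance of a sign error. We obtain three sets of results.

1. Under independence, a new adaptive procedure has strong finite-sample control however heavy the tails are (Theorem 2.2). We also find the largest proportion of discoveries compatible with such a guarantee, and show that the procedure attains it (Theorem 2.3).
2. Under arbitrary dependence, twice the sum of the truncated $p$-values is a valid error estimate, with a sharp constant (Theorem 3.1). A related procedure makes every discovery of $\mathrm{BY}_{\rm dir}$, with a threshold that can be larger by an unbounded factor (Theorem 3.2).
3. Without MLR, $\mathrm{STS}_{\rm dir}$ and ZDIRECT can exceed their level by an unbounded factor. With MLR alone and arbitrary dependence, monotone threshold rules can adapt very little (Section 4).

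### 1.1 Notation and assumptions

Each $p_i\in[0,1]$ is a function of $z_i$, and $p_i=1$ if $z_i=0$. The order statistics are $p_{(1)}\le\dots\le p_{(m)}$. Put $e_i\equiv\mathbf 1(\operatorname{sgn}(z_i)\neq\operatorname{sgn}(\theta_i))$, and for $t\in[0,1]$ let

$$\mathcal R(t)\equiv\{i:p_i\le t\},\qquad V(t)\equiv\sum_{i\in\mathcal R(t)}e_i,\qquad M(t)\equiv\sum_{i=1}^m(p_i\wedge t).$$

*Thresholding at $t$* means declaring $\operatorname{sgn}(z_i)$ for each $i\in\mathcal R(t)$. We write $\Lambda(t)\equiv-\log(1-t)$, with $\Lambda(1)=\infty$.

**Assumption 1.** If $\theta_i=0$, then $P(p_i\le s)\le s$ for all $s\in[0,1]$.

**Assumption 2.** If $\theta_i\ne0$, there is a continuous nondecreasing function $\kappa_i$ on $[0,1]$, with $0\le\kappa_i(s)\le s$, such that for all $s\in(0,1)$,

$$P(e_i=1,\ p_i\le s)\le\frac{\kappa_i(s)}2,\qquad P\big(e_i=0,\ p_i<\kappa_i(s)\big)\le\frac s2 .$$

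The functions $\kappa_i$ are unknown. Both assumptions concern marginal distributions only.

**Proposition 1.1.** *Assumptions 1 and 2 hold in each of the following cases.*

*(i) $z_i=\theta_i+\varepsilon_i$ and $p_i=1\wedge S_i(|z_i|)$, where $S_i$ is continuous and strictly decreasing, $S_i(0)\ge1$, $S_i(\infty)=0$, and*

$$P(\varepsilon_i\ge x)\vee P(\varepsilon_i\le-x)\le S_i(x)/2\quad\text{for all }x>0.$$

*(ii) $z_i$ has a noncentral $t$ distribution with noncentrality $\theta_i$, and $p_i$ is the usual two-sided $p$-value.*

Case (i) covers any symmetric noise with a positive density. It also covers unknown and asymmetric noise with a known tail bound, such as the error of a mean of bounded observations. The proof is in Appendix A.

We say that coordinate $i$ is *MLR* if it satisfies the assumptions of Leung and Tran. That is, $z_i$ has density $f_{i,\theta_i}$ from a family of positive densities with monotone likelihood ratios, $f_{i,0}$ is symmetric with distribution function $F_{i,0}$, and $p_i=2F_{i,0}(-|z_i|)$. Neither MLR nor Assumption 2 implies the other. The two examples given by Leung and Tran, the normal and the noncentral $t$, satisfy both.

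## 2 Directional control without monotone likelihood ratios: $\mathrm{TBH}_{\rm dir}$

Fix $\lambda\in(0,1)$. For $t\in(0,1)$, we estimate $V(t)$ by

$$\widehat V(t;p)\equiv\sum_{i=1}^m h_t(p_i),\qquad h_t(v)\equiv\frac12\Lambda(v\wedge t)+\frac t2\cdot\frac{\mathbf 1(v>\lambda)}{1-\lambda}.\tag{2.1}$$

The second term gives half of Storey's estimate. It is needed only because parameters may be exactly zero.

**Lemma 2.1.** *If coordinate $i$ satisfies Assumptions 1 and 2, or is MLR, then*

$$P(e_i=1,\ p_i\le t)\le\mathbb E\,h_t(p_i)\quad\text{for all }t\in(0,1).$$

*If $\theta_i\ne0$, this remains true without the second term of $h_t$.*

Untruncated sums of $p_i$ and $\Lambda(p_i)$ have been used to count true point nulls (Pounds and Cheng, 2006; Zeisel, Zuk and Domany, 2011; G'Sell et al., 2016). Lemma 2.1 shows that the truncated sums also account for wrong signs of nonzero parameters.

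We use (2.1) through the *effective number of nulls*

$$\widehat m(t;p)\equiv\sum_{i=1}^m c_t(p_i),\qquad c_t(v)\equiv\frac{h_t(v)}{\Lambda(t)},\qquad c_0(v)\equiv\frac12+\frac{\mathbf 1(v>\lambda)}{2(1-\lambda)}.$$

The function $c_t(v)$ is nondecreasing in $v$ and nonincreasing in $t\in[0,1)$. Since $\widehat m$ depends on the threshold, the usual proof for plug-in procedures does not apply.

We therefore alternate between estimating $\widehat m$ and running BH, in the spirit of Benjamini, Krieger and Yekutieli (2006). To obtain exact control, the earlier rounds use slightly weakened data. Let $Dp$ denote $p$ with its smallest entry replaced by 1.

> **Algorithm 1: The truncated-sum procedure $\mathrm{TBH}_{\rm dir}$ at level $q$**
>
> 1. Set $t\leftarrow0$.
> 2. For each even integer $k$ with $0\le k<|\{i:p_i<1\}|$, in decreasing order, set
> $$\sigma\leftarrow\frac{q}{\widehat m(t;D^{k+1}p)},\qquad r\leftarrow\max\Big(\{1\}\cup\{j\in[m]:\Lambda((D^kp)_{(j)})\le\sigma j\}\Big),\qquad t\leftarrow1-e^{-\sigma r}.$$
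> 3. Threshold the original data at the final value of $t$.

The algorithm takes $O(m^2)$ operations.

**Theorem 2.2** ($\mathrm{FDR}_{\rm dir}$ control of $\mathrm{TBH}_{\rm dir}$). *Let $z_1,\dots,z_m$ be independent, and suppose that each coordinate satisfies Assumptions 1 and 2 or is MLR. Then Algorithm 1 has $\mathrm{FDR}_{\rm dir}\le q$. If no $\theta_i$ is zero, this remains true when the terms involving $\lambda$ are deleted from $h_t$ and $c_0$.*

Both results are proved in Appendix B. Let $\hat\pi\equiv(1+|\{i:p_i>\lambda\}|)/(m(1-\lambda))$. Algorithm 1 always makes the discoveries of BH applied to the $\Lambda(p_i)$ with $m$ replaced by $m(1+\hat\pi)/2$. Its effective number of nulls can be a far smaller fraction of $m$ when most effects are large.

### 2.1 The optimal proportion of discoveries

Suppose that the $p_i$ are independent draws from a distribution $G$, as happens under a common prior on the effects. Let $G$ have a density $g$ that is continuous and nonincreasing on $(0,1]$ and positive on $(0,1)$. Define

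$$\pi_*\equiv g(1),\qquad \ell(u)\equiv\frac1{2g(u)}\left(\pi_*+\frac{1-G(u)}{1-u}\right),\qquad \bar\ell(t)\equiv\frac1{G(t)}\int_0^t\ell\,dG.$$

Call $G$ *regular* if, in addition, $\ell$ is strictly increasing. Normal noise gives a regular $G$ under every prior other than the point mass at zero (Lemma B.2). Put

$$t_*\equiv\sup\{t\in(0,1]:\bar\ell(t)\le q\},\qquad\sup\emptyset\equiv0.$$

**Theorem 2.3** (Optimality of $\mathrm{TBH}_{\rm dir}$). *Let the $p_i$ be independent draws from a regular $G$.*

*(i) Run Algorithm 1 with $\lambda=\lambda_m$, where $\lambda_m\to1$ and $m(1-\lambda_m)\to\infty$. Then, for every $\epsilon>0$,*

$$P\big(|\mathcal R|\ge(G(t_*)-\epsilon)m\big)\to1.$$

*(ii) Take any sequence of procedures based on $(p_i,\operatorname{sgn}(z_i))_{i\in[m]}$. They may be randomized and may declare either sign. Suppose that each has strong control at level $q$ in every location model with i.i.d. noise having a positive, symmetric, unimodal density. If the observed signs are independent fair coins, independent of the $p$-values, then for every $t\in(t_*,1]$,*

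$$\limsup_{m\to\infty}P\big(|\mathcal R|\ge G(t)m\big)\le q/\bar\ell(t)<1.$$

Thus $G(t_*)$ is exactly the largest limiting proportion of signs that can be declared with probability tending to one. The proof identifies $\ell$ as the local false sign rate in a least favourable model.

**Remarks.**

(a) The condition on the signs is irrelevant when $\mathcal R$ depends only on the two-sided $p$-values. We measure power in probability because an FDR constraint can reward occasional gambles on very large rejection sets (Nie and Wu, 2023).

(b) In place of $\ell$, $\mathrm{BH}_{\rm dir}$ implicitly uses $1/g$, and $\mathrm{STS}_{\rm dir}$ with $\lambda\to1$ uses $\pi_*/g$. We have $\pi_*/g\le\ell\le1/g$. Theorem 2.3 therefore identifies how much of Storey's gain survives without MLR.

(c) For an example, take standard normal noise, all $\theta_i=\pm3$, and $q=0.05$. Then $\bar\ell(1)\le\{\pi_*+2\mathbb Ep_1+P(p_1>1/2)\}/2<0.045$, so $t_*=1$. The limiting proportion of declared signs is 100% for $\mathrm{TBH}_{\rm dir}$ and about 83% for $\mathrm{BH}_{\rm dir}$.

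## 3 Directional control under arbitrary dependence: $\mathrm{TBY}_{\rm dir}$

Following Blanchard and Roquain (2008), a *shape function* is $\beta(r)=\int_{(0,r]}x\,\nu(dx)$, where $\nu$ is a fixed probability measure on $(0,\infty)$. The standard procedures for arbitrary dependence choose $t$ subject to $mt\le q\beta(|\mathcal R(t)|)$. For $\mathrm{BY}_{\rm dir}$, $\beta(k)=k/H_m$ on $[m]$. Each of these procedures has an adaptive counterpart.

**Theorem 3.1** (Adaptive control under arbitrary dependence). *Suppose that Assumptions 1 and 2 hold. The joint distribution of $z_1,\dots,z_m$ is otherwise arbitrary.*

*(i) For every $b\ge0$,*

$$\mathbb E\max\{V(t):0\le t<1,\ 2M(t)\le b\}\le b.$$

*(ii) Let $\beta$ be a shape function and $q>0$. Let $\tau\in[0,1)$ be any data-dependent threshold such that*

$$2\sum_{i=1}^m(p_i\wedge\tau)\le q\,\beta(|\mathcal R(\tau)|)\quad\text{whenever }\mathcal R(\tau)\neq\emptyset.\tag{3.1}$$

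*Then thresholding at $\tau$ has $\mathrm{FDR}_{\rm dir}\le q$.*

*(iii) For every even $m$ and every $q\in(0,1)$, statement (ii) is false if 2 is replaced by a smaller constant.*

Taking $\nu$ to be the point mass at $m$ gives a simple rule. *If twice the average $p$-value is at most $q$, declare the sign of every estimate with $p_i<1$.* When all parameters are zero, the validity of this rule is the theorem of Rüschendorf (1982) and Meng (1994) that twice an average of $p$-values is a $p$-value. Theorem 3.1 shows that the same test supports all of these directional conclusions, with no change of constant and no logarithmic factor.

The factor 2 in (3.1) is a loss when the effects are sparse. For the harmonic shape function, a different constant lets us avoid any loss.

> **Algorithm 2: The truncated-sum procedure $\mathrm{TBY}_{\rm dir}$ at level $q$**
>
> 1. Find the largest $k\in[m]$ with $p_{(k)}<1$ and
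> $$\min\{m\,p_{(k)},\ 4M(p_{(k)})\}\le qk/H_m.$$
> 2. Threshold at $p_{(k)}$. If there is no such $k$, make no declarations.

**Theorem 3.2** ($\mathrm{FDR}_{\rm dir}$ control of $\mathrm{TBY}_{\rm dir}$). *Under Assumptions 1 and 2 and arbitrary dependence, Algorithm 2 has $\mathrm{FDR}_{\rm dir}\le q$. On every data set, it makes all the discoveries of $\mathrm{BY}_{\rm dir}$.*

The proofs are in Appendix C.

**Remarks.**

(a) If all but $\epsilon m$ of the $p$-values are negligible, then $M(t)$ is at most about $\epsilon mt$. Algorithm 2 then permits thresholds about $1/(4\epsilon)$ times those of $\mathrm{BY}_{\rm dir}$.

(b) By Proposition 1.1, both theorems apply to $t$ statistics from normal data with unknown covariance, to regression coefficients with normal errors, and to all pairwise comparisons of normal means.

(c) The threshold $\tau$ of Algorithm 1 satisfies $M(\tau)/2\le\widehat V(\tau;p)\le q(1\vee|\mathcal R(\tau)|)$; see (B.3). Under Assumptions 1 and 2, its $\mathrm{FDR}_{\rm dir}$ is therefore at most $4qH_m$ for any dependence.

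## 4 Counterexamples and limits

We first show that MLR cannot be dropped from the theorems of Leung and Tran.

**Proposition 4.1.** *Let $q\le1/2$, let every $\theta_i$ equal $q^{-1/2}$, and let the noise be i.i.d. standard Cauchy. For both ZDIRECT and $\mathrm{STS}_{\rm dir}$ with $\lambda=1/2$,*

$$\lim_{m\to\infty}\mathrm{FDR}_{\rm dir}\ge\frac1\pi\arctan\frac{\sqrt q}{1+\sqrt q}.$$

The bound is about $0.029$ at $q=0.01$, and its ratio to $q$ is unbounded as $q\to0$.

The next result holds for each data set. A *monotone threshold rule* thresholds at $\tau(p)$, where $\tau:(0,1]^m\to[0,1]$ is symmetric and nonincreasing in each coordinate.

**Theorem 4.2** (Limits of adaptivity). *Consider a monotone threshold rule.*

*(i) Suppose that it has strong control at level $q$ in the location models of Theorem 2.3(ii). Then $M(\tau(p))\le2qm$ for every $p$.*

*(ii) Suppose that $\lceil2qm\rceil<m$, and that the rule has strong control at level $q$ under arbitrary dependence whenever all coordinates are MLR with standard normal null. Then, for every $p$, fewer than $2qm$ of its discoveries have $p$-values above $4q$.*

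Part (i) shows that a constraint on $M$ is necessary. With $\nu$ the point mass at $r$, condition (3.1) allows $M(\tau)\le qr/2$ once there are $r$ discoveries. This is within a factor $4m/r$ of the limit in (i), and so within a constant factor in non-sparse problems.

Part (ii) shows that MLR cannot replace Assumption 2 in Theorem 3.1. The average $p$-value rule can make nearly $m/8$ discoveries with $p$-values above $4q$, however small $q$ is.

## 5 Discussion

Adaptive directional control is possible under heavy tails and under arbitrary dependence. In both settings, the truncated $p$-values take over the role played by the estimated number of true nulls in point-null testing.

The results have limits. If independence and MLR are both trusted, $\mathrm{STS}_{\rm dir}$ can be more powerful than Algorithm 1. A procedure designed for one fully specified noise family can also exceed the bound of Theorem 2.3. We have not determined the optimal power when the observed signs are asymmetric, which is the situation that ZDIRECT exploits. Under dependence, the constant in Theorem 3.1 is sharp, but we do not claim that Algorithm 2 is admissible.

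## Appendix A Additional material for Section 1

### A.1 Proof of Proposition 1.1

Assumption 1 is immediate in both cases. We drop the index $i$ and treat $\theta>0$; the case $\theta<0$ is symmetric.

(i) Put $c=S^{-1}(s)$ and $\kappa(s)=S(c+\theta)$, with $\kappa(0)=0$. A wrong sign with $p\le s$ requires $\varepsilon\le-c-\theta$, which has probability at most $\kappa(s)/2$. A correct sign with $p<\kappa(s)$ requires $\varepsilon>c$, which has probability at most $s/2$.

(ii) Write $z=(Z+\theta)/Q$, where $Z$ is standard normal and $Q>0$ is independent of $Z$. Define $c$, $\kappa(s)$ and $c'$ by

$$P(Z\ge cQ)=s/2,\qquad \kappa(s)/2=P(Z\ge cQ+\theta)=P(Z\ge c'Q).$$

Then $c'>c$, and $\kappa$ extends to a continuous nondecreasing function on $[0,1]$ with $\kappa(s)\le s$. By the symmetry of $Z$, the first inequality of Assumption 2 is an equality.

The sets $A=\{(x,v):x\ge cv+\theta\}$ and $A'=\{(x,v):x\ge c'v\}$ have equal probability under the law of $(Z,Q)$. Let $x_0=c'\theta/(c'-c)$. We have $x>x_0$ on $A\setminus A'$ and $x<x_0$ on $A'\setminus A$. The likelihood ratio of $(Z+\theta,Q)$ to $(Z,Q)$ is an increasing function of $x$. Hence

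$$P(z\ge c')=P((Z+\theta,Q)\in A')\le P((Z+\theta,Q)\in A)=s/2,$$

which gives the second inequality. ∎

## Appendix B Additional material for Section 2

### B.1 Proof of Lemma 2.1

We drop the index $i$ and use

$$\mathbb E\Lambda(p\wedge t)=\int_0^t\frac{P(p\ge x)}{1-x}\,dx.$$

If $\theta=0$, this is at least $t$, and $P(p>\lambda)\ge1-\lambda$. Hence $\mathbb Eh_t(p)\ge t\ge P(p\le t)$.

Let $\theta\ne0$, and put $k(u)=2P(e=1,p\le u)$ and $a=k(t)$. We must show that $\mathbb E\Lambda(p\wedge t)\ge a$.

*Under MLR.* Take $\theta>0$ without loss of generality. Then $F_0(z)$ has a nondecreasing density $\rho$. So $P(p\ge x)\ge(1-x)\rho(x/2)$, while $a=\int_0^t\rho(x/2)\,dx$. The claim follows.

*Under Assumption 2.* For $0<x<a$, let $j(x)$ be the length of the interval $\{u\in(0,t):k(u)<x\}$. Any $s\in(0,t]$ with $k(s)\ge x$ has $\kappa(s)\ge x$, and so $P(e=0,p<x)\le s/2$. Taking the infimum over such $s$ gives

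$$P(e=0,\ p<x)\le j(x)/2.\tag{B.1}$$

Consequently,

$$P(p\ge x)\ge\begin{cases}(1-x)+\tfrac12(x-k(x))-\tfrac12(j(x)-x),&0<x<a,\\[2pt] \tfrac12(a-k(x)),&a\le x<t.\end{cases}$$

The second line counts only the outcomes with $e=1$ and $x<p\le t$.

Let $\Delta=\{(u,v):0<u<t,\ k(u)<v<u\wedge a\}$. Since $k(u)\le u\wedge a$, the section of $\Delta$ at $u$ has length $(u\wedge a)-k(u)$. Its section at $v\in(0,a)$ has length $j(v)-v$. Therefore

$$\mathbb E\Lambda(p\wedge t)\ge a+\frac12\iint_\Delta\left(\frac1{1-u}-\frac1{1-v}\right)du\,dv\ge a,$$

because $v<u$ on $\Delta$. ∎

### B.2 Proof of Theorem 2.2

Let $\tau(p)$ be the output threshold of Algorithm 1, and write $\mathbf 1_m=(1,\dots,1)$. Then $\tau(\mathbf 1_m)=0$. For $p\ne\mathbf 1_m$, the last round gives

$$\sigma(p)=\frac q{\widehat m(\tau(D^2p);Dp)},\qquad r(p)=\max\big(\{1\}\cup\{j:\Lambda(p_{(j)})\le\sigma(p)j\}\big),\qquad\Lambda(\tau(p))=\sigma(p)r(p).\tag{B.2}$$

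The denominator is at least $1/2$, because $Dp$ has an entry equal to 1. By the maximality of $r(p)$, we have $r(p)=1\vee|\mathcal R(\tau(p))|$.

Write $p\preceq p'$ if $p_{(j)}\le p'_{(j)}$ for all $j$. With $p_{(m+1)}=1$, we have $(Dp)_{(j)}=p_{(j+1)}$. It follows that $D$ preserves $\preceq$. It also follows that $p'\preceq Dp$ whenever $p$ and $p'$ differ in at most one coordinate.

**Lemma B.1.** *If $p\preceq p'$, then $\tau(p)\ge\tau(p')$. If also $p'\neq\mathbf 1_m$, then $r(p)\ge r(p')$.*

*Proof.* Use induction on the number of entries of $p'$ below 1. The case $p'=\mathbf 1_m$ is trivial. Otherwise, $\tau(D^2p)\ge\tau(D^2p')$ by induction. The monotonicity properties of $\widehat m$ give $\sigma(p)\ge\sigma(p')$, and both claims follow from (B.2). ∎

In particular, $\widehat m(\tau(p);p)\le\widehat m(\tau(D^2p);Dp)$. Multiplying by $\Lambda(\tau(p))$ gives

$$\widehat V(\tau(p);p)\le q\,r(p).\tag{B.3}$$

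We now prove the theorem. Fix $i$, and let $p^v$ denote $p$ with its $i$th entry replaced by $v$. By Lemma B.1, the set $I=\{v\in[0,1):v\le\tau(p^v)\}$ is an interval containing 0, and $r(p^v)$ is nonincreasing on it.

Choose $v_i\in I$ to minimize $r(p^v)$. The choice can be made measurably, since the minimizers include a rational number or the right endpoint of $I$. Put $p^{(i)}=p^{v_i}$. This vector does not depend on $p_i$.

Every $v\in I$ satisfies $v\le\tau(p^{(i)})$. This is clear for $v\le v_i$, and for $v>v_i$ we have $v\le\tau(p^v)\le\tau(p^{(i)})$. Independence and Lemma 2.1 now give

$$\mathbb E\,\frac{e_i\mathbf 1(p_i\le\tau(p))}{1\vee|\mathcal R(\tau(p))|}\le\mathbb E\,\frac{e_i\mathbf 1(p_i\le\tau(p^{(i)}))}{r(p^{(i)})}\le\mathbb E\,\frac{h_{\tau(p^{(i)})}(p_i)}{r(p^{(i)})}=\mathbb E\big[\sigma(p^{(i)})\,c_{\tau(p^{(i)})}(p_i)\big].\tag{B.4}$$

Put $t_0=\tau(Dp)$, which is the same for all $i$. Since $p^{(i)}\preceq Dp$, we have $\tau(p^{(i)})\ge t_0$, and so

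$$c_{\tau(p^{(i)})}(p_i)\le c_{t_0}(p_i).$$

Since $p\preceq Dp^{(i)}$, we also have $Dp\preceq D^2p^{(i)}$, and hence $\tau(D^2p^{(i)})\le t_0$. Thus

$$\frac q{\sigma(p^{(i)})}=\widehat m\big(\tau(D^2p^{(i)});Dp^{(i)}\big)\ge\widehat m(t_0;p)=\sum_{j=1}^mc_{t_0}(p_j).$$

The last two displays show that $\sum_i\sigma(p^{(i)})c_{\tau(p^{(i)})}(p_i)\le q$ for every $p$. Summing (B.4) over $i$ proves the first assertion. The second follows by the same argument, using the last sentence of Lemma 2.1. ∎

### B.3 Proof of Theorem 2.3

We have $0\le\ell\le1$, and $\bar\ell$ is continuous and strictly increasing.

**Part (i).** We may assume that $t_*>0$. Fix $t_1\in(0,t_*)$, so that $\bar\ell(t_1)<q$. Since $\ell(0+)=(1+\pi_*)/(2g(0+))<q$, there is $t_0\in(0,t_1)$ with

$$qG(t_0)>\Lambda(t_0)(1+\pi_*)/2.$$

Choose $\gamma\in(1,q/\bar\ell(t_1))$ and an integer $J$ with $\gamma^J\Lambda(t_0)\ge\Lambda(t_1)$. Let $R_k(t)$ be the number of entries of $D^kp$ that are at most $t$, and put $\tau_k=\tau(D^kp)$.

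By Chebyshev's inequality, $\hat\pi\to\pi_*$ in probability. For each fixed $k$, the following limits therefore hold in probability, uniformly over $t\in[t_0,t_1]$:

$$\frac{R_k(t)}m\to G(t),\qquad\frac{\widehat V(t;D^{k+1}p)}m\to\int_0^t\ell\,dG,\qquad\frac{\widehat m(0;D^{k+1}p)}m\to\frac{1+\pi_*}2.$$

Hence, with probability tending to one, for all $k\le2J$ and $t\in[t_0,t_1]$,

$$qR_k(t_0)\ge\Lambda(t_0)\,\widehat m(0;D^{k+1}p),\qquad qR_k(t)\ge\gamma\,\widehat V(t;D^{k+1}p).\tag{B.5}$$

By (B.2), whenever $0<\Lambda(t)\le\sigma(D^kp)R_k(t)$, we have $\Lambda(\tau_k)\ge\sigma(D^kp)R_k(t)$. The first inequality in (B.5) thus gives $\tau_{2J}\ge t_0$. The second gives $\Lambda(\tau_k)\ge\gamma\Lambda(\tau_{k+2})$ whenever $\tau_{k+2}\in[t_0,t_1]$. Since $\tau_k\ge\tau_{k+2}$ always, we obtain $\tau_0\ge t_1$. Letting $t_1\uparrow t_*$ proves (i).

**Part (ii).** We construct an ideal model and then approximate it by location models.

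*The ideal model.* Regularity implies $\pi_*<1$. The average of $g$ over $[u,1]$ is nonincreasing in $u$, so

$$\bar A(u)\equiv\frac1{1-\pi_*}\left(\frac{1-G(u)}{1-u}-\pi_*\right)$$

is the survival function of a variable $a\in(0,1)$ with a continuous density. For each coordinate, draw independently such an $a$, a uniform variable $U$, and fair signs $\xi$ and $\zeta$.

- With probability $\pi_*$, the parameter is zero, $p=U$, and the observed sign is $\xi$.
- Otherwise, the parameter has sign $\zeta$ and $p=U\wedge a$. The observed sign is $\xi$ if $U<a$, and $\zeta$ if $U>a$.

Then $P(p>u)=(1-u)\{\pi_*+(1-\pi_*)\bar A(u)\}=1-G(u)$. The observed sign is fair and independent of $p$. So the data have the distribution specified in the theorem.

Given the data, the probability that the observed sign of a coordinate with $p=u$ is wrong equals

$$\frac{\pi_*+(1-\pi_*)\bar A(u)/2}{g(u)}=\ell(u).$$

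The opposite sign is wrong with probability $1-(1-\pi_*)\bar A(u)/(2g(u))$. This is at least $\ell(u)$, because $g(u)\ge(1-G(u))/(1-u)$.

*Approximation by location models.* For $L>0$, set

$$\varepsilon=\xi(U^{-L}-1),\qquad\theta=\zeta(a^{-L}-1)\quad\text{for the nonzero parameters}.\tag{B.6}$$

The noise has the positive, symmetric, unimodal density $(2L)^{-1}(1+|x|)^{-1-1/L}$. The $p$-value of $z=\theta+\varepsilon$ is $(1+|z|)^{-1/L}$. The signs of $z$ and $\theta$ are exactly those of the ideal model, and so is the $p$-value when $\theta=0$. For $\theta\ne0$,

$$p=\Big((U\wedge a)^{-L}+\xi\zeta\big((U\vee a)^{-L}-1\big)\Big)^{-1/L}.\tag{B.7}$$

Fix $a$, $\xi$ and $\zeta$. On $(0,a)$, the right side of (B.7) is an increasing function of $U$. As $L\to\infty$, this function tends to the identity and its derivative tends to 1, locally uniformly. By a change of variables and Scheffé's lemma, the law of $p$ restricted to $\{U<a\}$ converges in total variation to its ideal counterpart.

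On $\{a<U\}$, the same argument applies with $a$ and $U$ exchanged, because $a$ has a continuous density. Integrating out the fixed variables shows that the law of $(p,\operatorname{sgn}z,\operatorname{sgn}\theta)$ converges in total variation to the ideal law.

*Conclusion.* Fix $m$. Averaging the strong guarantee over the parameters and letting $L\to\infty$ shows that the procedure has $\mathrm{FDR}_{\rm dir}\le q$ in the ideal model. Let $B_m$ be the average of the $\lceil G(t)m\rceil$ smallest values of $\ell(p_i)$. The conditional error probabilities computed above give

$$q\ge\mathbb E\big[B_m\,\mathbf 1(|\mathcal R|\ge G(t)m)\big].$$

The variables $B_m$ are bounded and converge in probability to $\bar\ell(t)>q$. This proves (ii). ∎

### B.4 Regularity of normal mixtures

**Lemma B.2.** *Let $z\sim N(\theta,1)$, where $\theta$ has any distribution other than the point mass at zero. Then the distribution of $p=2\Phi(-|z|)$ is regular.*

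*Proof.* At $u=2\Phi(-x)$, $x\ge0$, the density is $g(u)=\tilde g(x)\equiv\mathbb E[e^{-\theta^2/2}\cosh(\theta x)]$. The function $\tilde g$ is positive, continuous, increasing and strictly log-convex.

Let $Z$ be standard normal, and let $W_x$ have the law of $x-|Z|$ given $|Z|<x$. The distribution function of $|Z|$ is log-concave, so $W_x$ is stochastically increasing in $x$. Moreover,

$$\frac{1-G(u)}{(1-u)g(u)}=\mathbb E\,\frac{\tilde g(x-W_x)}{\tilde g(x)}.$$

For $0<w<x$, the ratio $\tilde g(x-w)/\tilde g(x)$ is decreasing in $w$ and strictly decreasing in $x$. The displayed quantity is therefore strictly increasing in $u$. Since $\pi_*/g(u)$ is also increasing, the result follows. ∎

## Appendix C Additional material for Section 3

Set $\kappa_i(s)=s$ when $\theta_i=0$, and put $K(s)=\sum_i\kappa_i(s)$. The function $K$ is continuous and nondecreasing, with $K(s)\le ms$. The assumptions imply that $V(0)=0$ almost surely and that $\mathbb EV(1-)\le K(1)$.

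We use the weights $w_j=1/(j(j+1))$ for $j<m$ and $w_m=1/m$. They satisfy $\sum_{j=k}^mw_j=1/k$.

### C.1 Proof of Theorem 3.1

**Part (i).** Let $N_b$ be the maximum in the statement. We have $N_0=V(0)$ and $N_b\le V(1-)$, which settles the cases $b=0$ and $b\ge K(1)$. Otherwise, choose $s\in(0,1)$ with $K(s)=b$, and define

$$a_i=\kappa_i(s),\qquad\psi_i=e_i\min\{1,(2-2p_i/s)_+\}+\frac{(a_i-2p_i)_+}s.$$

We show that $N_b\le\sum_i\psi_i$ and that $\mathbb E\psi_i\le a_i$. Together these give (i).

If $t\le s/2$, then clearly $V(t)\le\sum_i\psi_i$. If $t>s/2$, we claim that

$$\psi_i\ge e_i\mathbf 1(p_i\le t)+\frac{a_i-2(p_i\wedge t)}s.\tag{C.1}$$

There are three cases.

- If $p_i>t$, the right side is negative.
- If $p_i\le t$, and either $e_i=0$ or $p_i\le s/2$, the inequality is immediate.
- If $e_i=1$ and $s/2<p_i\le t$, the right side is at most $2-2p_i/s$, which is at most $\psi_i$.

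Summing (C.1) gives $\sum_i\psi_i\ge V(t)+(b-2M(t))/s$. Hence $N_b\le\sum_i\psi_i$.

If $\theta_i=0$, then $\psi_i\le(2-2p_i/s)_+$. By Assumption 1, this has mean at most $s=a_i$.

If $\theta_i\ne0$, write

$$s\psi_i=2\int_{s/2}^se_i\mathbf 1(p_i\le u)\,du+2\int_0^{a_i/2}\mathbf 1(p_i<x)\,dx.$$

Let $j_i(x)$ be the length of $\{u\in(0,s):\kappa_i(u)<x\}$. Arguing as for (B.1), we have $2P(p_i<x)\le\kappa_i(x)+j_i(x)$ for $0<x<a_i$. Also,

$$\int_0^{a_i/2}j_i(x)\,dx=\int_0^s\big(a_i/2-\kappa_i(u)\big)_+\,du.$$

Since $a_i/2\le s/2$, it follows that

$$s\,\mathbb E\psi_i\le\int_{s/2}^s\kappa_i+\int_0^{a_i/2}\kappa_i+\int_0^s(a_i/2-\kappa_i)_+\le\int_0^s\max\{\kappa_i(u),a_i/2\}\,du\le s\,a_i.$$

**Part (ii).** Suppose that $k=|\mathcal R(\tau)|\ge1$. By (3.1), $V(\tau)\le N_{q\beta(j)}$ for all $j\ge k$. Hence $V(\tau)/k\le\sum_{j=1}^mw_jN_{q\beta(j)}$. Part (i) gives

$$\mathrm{FDR}_{\rm dir}\le q\sum_{j=1}^mw_j\beta(j)=q\int_{(0,m]}\frac x{\lceil x\rceil}\,\nu(dx)\le q.$$

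**Part (iii).** We use the classical antithetic construction. Replace 2 by a constant $C\in(0,2)$, and choose $c$ with $q/2<c\le\min(q/C,1/2)$. Let all parameters be zero, and let $U$ be uniform.

Set half of the $p$-values equal to $U$. Set the other half equal to $2c-U$ if $U<2c$, and to $U$ otherwise. All are uniform, and their average equals $c$ with probability $2c$.

On that event, take $\tau=p_{(m)}$; otherwise take $\tau=0$. This threshold satisfies the modified condition when $\nu$ is the point mass at $m$. Its $\mathrm{FDR}_{\rm dir}$ is $2c>q$. ∎

### C.2 Proof of Theorem 3.2

**Lemma C.1.** *For each $b>0$ there is a random variable $Y_b\ge0$ with $\mathbb EY_b\le b$ such that, for all $t\in[0,1)$,*

$$Y_b\ge V(t)\big(1-M(t)/b\big)_+,\qquad\text{and}\qquad Y_b\ge V(t)\ \text{ if }mt\le b.$$

*Proof.* If $b\ge K(1)$, take $Y_b=V(1-)$. Otherwise, choose $s\in(0,1)$ with $K(s)=b$, and put

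$$Y_b=V(s)+\sum_{i:\theta_i\ne0}\frac{\kappa_i(s)}s\,\mathbf 1\big(e_i=0,\ p_i<\kappa_i(s)\big).$$

The assumptions give $\mathbb EY_b\le K(s)=b$. For $t\le s$ we have $Y_b\ge V(t)$. This covers the case $mt\le b$, because $b\le ms$.

It remains to treat $t>s$ with $M(t)<b$. Each index with $p_i<\kappa_i(s)$ contributes at least $\kappa_i(s)$ to $sY_b$. Every other index contributes at least $\kappa_i(s)$ to $M(t)$. Hence $b-M(t)\le sY_b$. We also have $V(t)-V(s)\le M(t)/s$. Therefore

$$V(t)\big(b-M(t)\big)\le Y_b\big(b-M(t)\big)+\frac{M(t)}s\,sY_b=bY_b.\qquad∎$$

To prove the theorem, let $\delta=q/H_m$ and $Y=\sum_{j=1}^mw_jY_{\delta j}$. Then $\mathbb EY\le\delta\sum_jjw_j=q$. Suppose that Algorithm 2 selects $k\ge1$, and put $t=p_{(k)}$. By maximality, $|\mathcal R(t)|=k$. It suffices to show that $V(t)/k\le Y$.

If $mt\le\delta k$, then $Y_{\delta j}\ge V(t)$ for all $j\ge k$, and the claim follows.

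Otherwise,

$$4(m-k+1)t\le4M(t)\le\delta k<mt.$$

This forces $m\ge5$ and $k>3m/4+1$, so $k\ge5$. Put $x_0=k/4$. For $x\ge x_0$ we have $\lceil x\rceil\le x+1\le9x/5$. By Lemma C.1, $Y$ is at least $V(t)$ times

$$\sum_{j=1}^mw_j\Big(1-\frac{x_0}j\Big)_+=\int_{x_0}^m\frac{x_0}{x^2\lceil x\rceil}\,dx\ge\frac59\int_{x_0}^k\frac{x_0}{x^3}\,dx=\frac{25}{24k}.$$

This proves control. The comparison with $\mathrm{BY}_{\rm dir}$ is immediate from the definition of Algorithm 2. ∎

## Appendix D Additional material for Section 4

### D.1 Proof of Proposition 4.1

Here $p_i\le1/2$ exactly when $|z_i|\ge1$. By their definitions (Leung and Tran, 2024, Algorithms 1 and 2), both procedures threshold at $1/2$ whenever

$$\frac{1+|\{i:|z_i|<1\}|}{1\vee|\{i:|z_i|\ge1\}|}\le q.$$

The left side converges almost surely to $b/(1-b)$, where

$$b=P(|z_1|<1)=\pi^{-1}\arctan(2q)<q/(1+q).$$

So the condition holds eventually. The false discovery proportion then converges to $P(z_1\le-1)/(1-b)$, and $P(z_1\le-1)=\pi^{-1}\arctan\{1/(1+q^{-1/2})\}$. Bounded convergence completes the proof. ∎

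### D.2 Proof of Theorem 4.2

**Part (i).** Fix $p$, put $t=\tau(p)$, and choose $a_i\in(0,p_i)$. Use the noise in (B.6), with $\theta_i=a_i^{-L}-1$. By (B.7), the observed $p$-values $p_i'$ converge almost surely to $U_i\wedge a_i$ as $L\to\infty$.

Eventually $p'\le p$ in every coordinate, and hence $\tau(p')\ge t$. Each index with $U_i<a_i\wedge t$ and $\xi_i=-1$ is therefore eventually a false discovery. Fatou's lemma gives

$$q\ge\frac1{2m}\sum_{i=1}^m(a_i\wedge t).$$

Now let $a_i\uparrow p_i$.

**Part (ii).** Suppose that, at some $p$, the rule makes $n=\lceil2qm\rceil$ discoveries with $p$-values above $4q$. Choose $t$ strictly between $4q$ and the smallest of these $p$-values. Choose $\eta>0$ smaller than both $p_{(1)}$ and $t(m-n)/n$. Put

$$\omega=\Big\{1+\frac{2n}{mt}\Big(1-\frac t2-\frac\eta2\Big)\Big\}^{-1}\ge\frac{mt}{mt+2n}.$$

Generate $u_i=\Phi(z_i)$ as follows.

- With probability $\omega$, choose $n$ indices uniformly at random and draw their $u_i$ uniformly from $(0,t/2)$. Draw the other $u_i$ uniformly from $(1-\eta/2,1)$.
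- Otherwise, draw all the $u_i$ uniformly from $(t/2,1-\eta/2)$.

Each $u_i$ has the same density $\rho$. It equals $2n\omega/(mt)$ on $(0,1-\eta/2)$ and a larger constant on $(1-\eta/2,1)$. The family $f_\theta(z)\propto\phi(z)\rho(\Phi(z))^\theta$ is therefore MLR with standard normal null, and every $z_i$ has parameter $\theta_i=1$.

On the first event, the observed $p$-values satisfy $p'\preceq p$. So $\tau(p')\ge\tau(p)\ge t$, and the $n$ chosen indices are false discoveries. Thus

$$\mathrm{FDR}_{\rm dir}\ge\frac{\omega n}m\ge\frac1{m/n+2/t}>q,$$

because $m/n\le1/(2q)$ and $2/t<1/(2q)$. This is a contradiction. ∎
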